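\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\EP}{EP}

\title{State-Dependent Interference Channel with Arbitrarily Strong Correlated States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Gaussian interference channel (IC) and Z-IC with two correlated additive states, both known noncausally at both transmitters. We ask when both users attain their point-to-point capacities. The sufficient conditions of Sun, Duan, Liang and Shamai fail when the conditional variances of the states are large. For the IC we give a condition that contains theirs, and explicit conditions that hold for all states. With unit noise and powers $P_1,P_2\ge10$, it suffices that each squared cross gain exceed the state-free very strong interference threshold by $3/2$. For equal powers $P\to\infty$, a margin of $(2+o(1))\log\log P/\log P$ suffices. Conversely, Gaussian states with nonsingular covariance always require a positive margin, and the least margin at one receiver decays as the inverse square of the other cross gain. For the Z-IC with cross gain $a\ne0$, states of every covariance can be canceled if and only if $a^2\ge(1+P_1)^2(1+P_2)/(P_1P_2)$. For a given covariance, we obtain a condition for the Z-IC that is necessary and sufficient outside an explicit window of parameters.
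\end{abstract}

\section{Introduction}

Two kinds of disturbance are known to cost nothing on a Gaussian link. Very strong interference can be decoded and removed by the receiver \cite{Carleial}, and a state known to the transmitter can be removed by dirty paper coding \cite{Costa}. In a state-dependent interference channel (IC) the two methods compete: a codeword that is adapted to a strong state at its own receiver is hard to decode at the other receiver.

Achievable regions for the IC with a common state were derived in \cite{ZJC}. Lattice schemes for strong states were given in \cite{GB,ZG}, following work on the point-to-point and multiple access channels \cite{ESZ,PZEK}. Duan, Liang and Shamai \cite{DLS} found conditions under which both users attain their point-to-point capacities when the receivers see scaled copies of one state. The work closest to ours is that of Sun, Duan, Liang and Shamai \cite{SDLS}, who extended those conditions to two correlated states by cooperative dirty paper coding.

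The conditions of \cite{SDLS} bound the conditional variances of the states, and they come without a converse. This leaves two questions: (1) can arbitrarily strong states, even independent ones, be fully canceled; and (2) how much more interference is needed than in the channel without states?

Our results are as follows. For the IC, Theorem~\ref{th:ach} contains \cite[Theorem~1]{SDLS} and adds conditions in which the states do not appear. For equal powers, the margin that we need over the state-free threshold tends to zero as the power grows (Corollary~\ref{co:margin}). Theorem~\ref{th:conv} shows that the margin cannot be zero if the state covariance is nonsingular, and Corollary~\ref{co:order} finds its order when one cross gain is large. For the Z-IC, Theorem~\ref{th:z} gives the exact threshold for canceling all states. It also settles each given covariance outside an explicit window.

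The coding scheme builds on lattice precoding \cite{ESZ,PZEK}, on decoding sums of codewords \cite{NG}, and on lattice alignment \cite{SJVJ}. Its new element is a small perturbation, computed by both transmitters, which turns the residual state at each receiver into a codeword. The converses rest on a rigidity property: \emph{every} capacity-achieving dirty paper code reveals Costa's auxiliary variable to the receiver.

\section{Channel Model}

Throughout, $\{j,k\}=\{1,2\}$ and logarithms are natural. The outputs are
\[
Y_k=X_k+a_kX_j+S_k+N_k,\qquad a_1=a,\quad a_2=b .
\]
The noises are i.i.d.\ $\cN(0,1)$, and we may take $N_1$ and $N_2$ independent. The state $S=(S_1,S_2)$ is independent of the noises and messages. Unless stated otherwise, it is i.i.d.\ zero-mean Gaussian with variances $Q_1,Q_2$ and correlation coefficient $\rho$. The Z-IC is the case $b=0$, $a\ne0$.

Encoder $k$ maps a uniform message $W_k$ and both state sequences to $X_k^n$. Receiver $k$ must recover $W_k$ from $Y_k^n$ with vanishing average error probability. Our codes satisfy $\|X_k^n\|^2\le nP_k$ always, and our converses use this constraint only on average. We omit the superscript $n$ from now on.

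Giving $(S,W_j)$ to receiver $k$ shows that the capacity region lies in the rectangle
\begin{equation}\label{eq:rect}
R_k\le C_k:=\tfrac12\log(1+P_k),\qquad k=1,2 .
\end{equation}
We say that \emph{full cancellation} holds if the capacity region equals \eqref{eq:rect}. Put
\[
\alpha_k=\frac{P_k}{1+P_k},\qquad g_k=\alpha_ka_k,\qquad \gamma=g_1g_2,\qquad \mu_k=a_k^2-1-P_k .
\]
Without states, the very strong interference condition is $\mu_1,\mu_2\ge0$. We call $\mu_k$ the \emph{margin} at receiver $k$.

In the \emph{reference model} the inputs are $X_k\sim\cN(0,P_k)$, independent of each other, of $S$ and of the noises. The symbol $\var$ always refers to this model, and $h_G$ denotes differential entropy for $n$ independent copies of it. In this model $E_k=X_k-\alpha_k(X_k+N_k)$ has variance $\alpha_k$ and is independent of $X_k+N_k$.

\section{Very Strong Interference Regime}

\subsection{State-Dependent IC}

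We begin with the achievable scheme. An \emph{offset} is a pair $\tau=(\tau_1,\tau_2)$ obtained by adding to a linear function of $S$ an independent zero-mean Gaussian pair $q=(q_1,q_2)$. Define
\[
U_k=X_k+\tau_k,\qquad D_k=\alpha_kS_k-\tau_k-g_k\tau_j ,
\]
so that
\begin{equation}\label{eq:key}
\alpha_kY_k-g_kU_j=(U_k+D_k)-E_k .
\end{equation}
Receiver $k$ decodes $U_j$ and then uses \eqref{eq:key}. The scheme of \cite{SDLS} imposes $D_1=D_2=0$, which determines $\tau$. We only require that $U_k$ and $D_k$ lie in cosets of the same additive code, and we let their sum carry the message. The transmitters meet this requirement through their common choice of $q$. In addition, on a fraction $\beta_k$ of the coordinates we align user $k$ at receiver $j$, so that $U_k$ is needed there only modulo a lattice.

Let $t_k=\var(q_k)$, and let $\Delta$ be the covariance matrix of $(D_1,D_2)$ given $S$. For real numbers $\lambda_k$ put $v_k=\var(U_k-\lambda_kY_j)$.

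\begin{proposition}\label{pr:ach}
Let $\beta_0,\beta_1,\beta_2\ge0$ sum to one, and assume $\det\Delta>0$ if $\beta_0<1$. For each $k\in\{1,2\}$ with $\beta_k>0$, assume $a_j\neq0$ and let $\sigma_k\ge\max\{\alpha_k,P_j/g_j^2\}$. Omitting factors with exponent zero, put
\begin{gather*}
\Psi_k=\sigma_k^{\beta_k}v_k^{1-\beta_k},\qquad
\Theta_k=\Delta_{kk}^{\beta_0}\,\sigma_k^{\beta_k}(g_k^2\sigma_j)^{\beta_j},\\
\Theta=(\det\Delta)^{\beta_0}\prod_{k=1}^2\Big(\sigma_k\min\{g_j^2\sigma_k,(1-\gamma)^2t_j\}\Big)^{\beta_k}.
\end{gather*}
Full cancellation holds if
\begin{gather}
v_k<P_k\ \text{ and }\ \Psi_k\le\alpha_k\quad\text{for each $k$ with }a_j\ne0,\label{eq:dec}\\
\Theta_1\ge\alpha_1,\qquad\Theta_2\ge\alpha_2,\qquad\Theta\ge\alpha_1\alpha_2 .\label{eq:cov}
\end{gather}
If $\beta_0=1$ and $D_k\equiv0$, the conditions on $\Theta_k$ and $\Theta$ may be dropped. If neither $U_1-\lambda_1Y_2$ nor $U_2-\lambda_2Y_1$ involves $S$, the conclusion holds for every distribution of the state sequences.
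\end{proposition}
\begin{proof}
See Appendix~\ref{ap:ach}.
\end{proof}

To state explicit conditions, define
\[
s_k=\alpha_k-\var(X_k|Y_j,S)=\frac{\alpha_kP_k\,\mu_j}{1+P_j+a_j^2P_k}.
\]

\begin{theorem}\label{th:ach}
Let $ab\ne0$. The capacity region of the state-dependent IC is the rectangle \eqref{eq:rect} under any one of the following conditions.
\begin{enumerate}
\item[(a)] Some offset satisfies $\var(U_k|Y_j)\le\alpha_k$ for $k=1,2$, $\Delta_{kk}\ge\alpha_k$ whenever $D_k\not\equiv0$, and $\det\Delta\ge\alpha_1\alpha_2$ if both $D_1\not\equiv0$ and $D_2\not\equiv0$.
\item[(b)] $s_k>0$ and $s_k+g_k^2s_j\ge\alpha_k$ for $k=1,2$, and $(1-\gamma)^2s_1s_2\ge\alpha_1\alpha_2$.
\item[(c)] For some $k$, $a_k^2\ge(1+P_k)/(\alpha_1\alpha_2)$ and $(1-\gamma)^2s_k\ge\alpha_k$.
\end{enumerate}
Under (b) or (c), the state sequences may have any distribution.
\end{theorem}
\begin{proof}
Part (a) is Proposition~\ref{pr:ach} with $\beta_0=1$ and the best $\lambda_k$. For the other parts, take $q_1,q_2$ independent and
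\begin{equation}\label{eq:univ}
\tau_k=\lambda_kS_j+q_k,\qquad\lambda_k=\frac{a_jP_k}{1+P_j+a_j^2P_k}.
\end{equation}
Then $U_k-\lambda_kY_j=X_k-\lambda_k(X_j+a_jX_k+N_j)+q_k$ does not involve $S$, and
\[
v_k=\alpha_k-s_k+t_k,\qquad\Delta_{kk}=t_k+g_k^2t_j,\qquad\det\Delta=(1-\gamma)^2t_1t_2 .
\]
For (b), take $\beta_0=1$ and $t_k=s_k$. The first condition of (c) says that $g_k^2\alpha_j\ge P_k$. Take $\beta_j=1$, $\sigma_j=\alpha_j$, $t_k=s_k$, and $t_j>0$ so small that $v_j<P_j$. In both cases \eqref{eq:dec} and \eqref{eq:cov} hold.
\end{proof}

The case $D_1=D_2=0$ of part (a) is \cite[Theorem~1]{SDLS}. In that case $\tau_k=(\alpha_kS_k-g_k\alpha_jS_j)/(1-\gamma)$, so the condition forces $\var(S_k|S_j)\le(1-\gamma)^2/\alpha_k$. Parts (b) and (c) have no such restriction. The next corollary shows how little extra interference is needed to remove it.

\begin{corollary}\label{co:margin}
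Full cancellation holds for every state distribution in each of these cases:
\begin{enumerate}
\item[(i)] $P_1,P_2\ge1$ and $\mu_1,\mu_2\ge12$;
\item[(ii)] $P_1,P_2\ge10$ and $\mu_1,\mu_2\ge3/2$;
\item[(iii)] $P_1=P_2=P$ and $\mu_1,\mu_2\ge(2+\epsilon)\log\log P/\log P$, where $\epsilon>0$ and $P$ exceeds a number depending only on $\epsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $u_k=g_k^2s_j/\alpha_k$. Since $1+P_k\le a_k^2$, we have $u_k\ge\alpha_k\alpha_j^2\mu_k$. Condition (b) holds if $u_1,u_2\ge1$ and $(1-1/\gamma)^2u_1u_2\ge1$. In case (i), $u_k\ge1.5$ and $|\gamma|\ge3.5$. In case (ii), $u_k\ge1.12$ and $|\gamma|\ge10$. Either pair of bounds suffices.

For (iii), write $\alpha=\alpha_k$ and use \eqref{eq:univ} with
\[
\beta_1=\beta_2=\beta=\frac{\log\log P}{\log P},\qquad\sigma_k=\frac1\alpha,\qquad t_k=t=\frac{\theta}{P-2},\qquad\theta=(P-2)^{-\beta}.
\]
Here $g_k^2\ge\alpha P\ge P-1$, so $g_k^2\sigma_j\ge P$ and $|1-\gamma|\ge P-2$. Hence
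\[
\Theta_k\ge\theta^{1-2\beta}P^\beta\ge1,\qquad\Theta\ge\theta^{2-4\beta}\big((P-2)\theta\big)^{2\beta}\ge1 .
\]
Moreover $s_k\ge(2+\epsilon-o(1))\beta/P$, while $t=o(\beta/P)$ because $\theta\sim1/\log P$. So for large $P$ we have $v_k<\alpha$ and
$\log(\Psi_k/\alpha)\le2\beta/P-(1-\beta)(s_k-t)/\alpha\le0$.
\end{proof}

We turn to necessary conditions. All vectors below have second moment $O(n)$. Write $(F;Z)\simeq(F;Z')$ if the two pairs can be coupled with the same $F$ and with $\E\|Z-Z'\|^2=o(n)$. Call $Z$ \emph{noisy given $F$} if it is the sum of some vector and an i.i.d.\ Gaussian noise of fixed nonsingular covariance, independent of that vector and $F$. If this noise $N$ is scalar with unit variance and $G\sim\cN(0,tI)$ is independent, then
\begin{equation}\label{eq:noise}
I(F;Z|Z+G)\le h(G)-h(G|N+G)=\tfrac n2\log(1+t).
\end{equation}
Following the method of Polyanskiy and Wu \cite{PW}, we use three facts.
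\begin{enumerate}
\item[(F1)] Let $Z'$ be conditionally Gaussian given $F$, with independent letters of fixed covariance. If the conditional divergence of $Z$ from $Z'$ given $F$ is $o(n)$, then $(F;Z)\simeq(F;Z')$. This is Talagrand's inequality \cite{Tal}.
\item[(F2)] If $(F;Z)\simeq(F;Z')$ and both vectors are noisy given $F$, then $h(Z|F)=h(Z'|F)+o(n)$. This follows from \cite[Propositions~1 and~2]{PW}, applied for each value of $F$, and the Cauchy--Schwarz inequality.
\item[(F3)] Let $F$ be discrete with finite entropy, and let $W$ be a function of $F$. If $(F;Z)\simeq(F;Z')$ and $Z$ is noisy given $F$, then $H(F|W,Z')\le H(F|W,Z)+o(n)$. To see this, add independent noise of variance $t$ to both vectors and apply (F2) given $F$ and given $W$. As in \eqref{eq:noise}, the added noise raises $H(F|W,Z)$ by $O(t)n$. Now let $t\to0$.
\end{enumerate}

The next proposition is the rigidity property. Its state $T$ need not be Gaussian or memoryless, so it may include the other user's signal.

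\begin{proposition}\label{pr:rigid}
Let $W,\Omega$ and $N\sim\cN(0,I)$ be independent, with $H(W)=\frac n2\log(1+P)+o(n)$. Let $X$ be a function of $(W,\Omega)$ with $\E\|X\|^2\le nP$, and let $T$ be a function of $\Omega$ with $\E\|T\|^2=O(n)$. Put $Y=X+T+N$ and $\alpha=P/(1+P)$. If $H(W|Y)=o(n)$, then:
\begin{enumerate}
\item[(a)] $(\Omega;X+N)\simeq(\Omega;G)$, where $G\sim\cN(0,(1+P)I)$ is independent of $\Omega$;
\item[(b)] there is a discrete function $\hat A$ of $A=X+\alpha T$ with $\E\|\hat A-A\|^2=o(n)$, $H(\hat A|Y)=o(n)$ and $H(\hat A)=O(n)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:rigid}.
\end{proof}

Under full cancellation there are codes with $H(W_k)=nC_k+o(n)$ and $H(W_k|Y_k)=o(n)$. Apply Proposition~\ref{pr:rigid} to user $k$ with $\Omega=(S,W_j)$ and $T=S_k+a_kX_j$. It gives discrete variables $F_k=(W_k,\hat A_k)$ such that
\begin{equation}\label{eq:F}
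A_k=X_k+g_kX_j+\alpha_kS_k,\qquad\E\|\hat A_k-A_k\|^2=o(n),\qquad H(F_k|Y_k)=o(n).
\end{equation}
By part (a), $\E\|X_k\|^2=nP_k+o(n)$ and $\E\|\E[X_k|S,W_j]\|^2=o(n)$. Hence all expected inner products among inputs, states and noises agree with the reference model up to $o(n)$.

\begin{theorem}\label{th:conv}
Let $a\ne0$, let $b$ be arbitrary, and put $Q=\var(S_2|S_1)$. If full cancellation holds, then $\mu_1\ge0$ and
\begin{equation}\label{eq:conv}
(1-\gamma)^2\mu_1\ \ge\ \frac{\alpha_2\,a^2}{1+P_1}\cdot\frac{Q}{1+Q}.
\end{equation}
The same holds with the users exchanged.
\end{theorem}
\begin{proof}
Write $\EP(Z|F)=e^{2h(Z|F)/n}/(2\pi e)$ and $\Lambda=e^{2H(F_1|S_1)/n}$. The pair $(F_1,S)$ determines $X_1$. Since $g_1\ne0$, it also determines $X_2$ with mean square error $o(n)$, so it can be used to simulate $Y_2$ with such an error. By (F3), $H(W_2|F_1,S)=o(n)$, and therefore
\begin{equation}\label{eq:c1}
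\Lambda\ge(1+P_1)(1+P_2)-o(1).
\end{equation}
Also $h(Y_1|F_1,S_1)=h(Y_1|S_1)-H(F_1|S_1)+o(n)$ by \eqref{eq:F}, so
\begin{equation}\label{eq:c2}
\Lambda\,\EP(Y_1|F_1,S_1)\le1+P_1+a^2P_2+o(1).
\end{equation}
As $\EP(Y_1|F_1,S_1)\ge1$, we get $\mu_1\ge0$.

Now let $Q>0$. If $\gamma=1$, then $A_2-g_2A_1=\alpha_2S_2-g_2\alpha_1S_1$. Given $S_1$, the $O(n)$ nats in $(F_1,F_2)$ would then describe $S_2$ with error $o(n)$, contrary to the Gaussian rate-distortion bound. So $\gamma\ne1$, and we may define $\tilde X_1,\tilde X_2$ by the equations
\[
\hat A_k=\tilde X_k+g_k\tilde X_j+\alpha_kS_k,\qquad k=1,2 .
\]
Then $\E\|\tilde X_k-X_k\|^2=o(n)$. Let $\tilde Y_k$ be the outputs for these inputs. We have
\[
\tilde Y_1=\hat A_1+(1-\alpha_1)S_1+\frac{a}{1+P_1}\tilde X_2+N_1 .
\]
By \eqref{eq:c1}, \eqref{eq:c2}, (F2) and the conditional entropy power inequality,
\begin{equation}\label{eq:c3}
\frac{a^2}{(1+P_1)^2}\,\Lambda\,\EP(\tilde X_2|F_1,S_1)\le P_2\mu_1+o(1).
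\end{equation}

Given $(F_1,F_2,S_1)$, the vector $\tilde X_2$ is a translate of $-\alpha_2S_2/(1-\gamma)$. Also $H(F_1,F_2|S)=H(W_1,W_2)$. The chain rule therefore gives
\[
H(F_1|S_1)+h(\tilde X_2|F_1,S_1)=h(S_2|S_1)+H(W_1,W_2)+n\log\frac{\alpha_2}{|1-\gamma|}-H(F_2|F_1,S_1,\tilde X_2).
\]
The triple $(F_1,S_1,\tilde X_2)$ determines $\tilde X_1$, and $H(F_2|\tilde Y_2)=o(n)$ by (F3). Hence
\[
H(F_2|F_1,S_1,\tilde X_2)\le I(F_2;S_2+N_2|F_1,S_1,\tilde X_2)+o(n)\le\tfrac n2\log(1+Q)+o(n).
\]
It follows that
\[
\Lambda\,\EP(\tilde X_2|F_1,S_1)\ge\frac{(1+P_1)(1+P_2)\,\alpha_2^2\,Q}{(1-\gamma)^2(1+Q)}-o(1).
\]
Substituting this into \eqref{eq:c3} gives \eqref{eq:conv}.
\end{proof}

Thus states with nonsingular covariance, however weak, reduce the capacity region on the boundary of the very strong interference regime. The two theorems agree in order when one cross gain is large.

\begin{corollary}\label{co:order}
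Fix $P_1,P_2$ and a nonsingular state covariance. Let $\mu^*(b)$ be the infimum of $\mu_1$ over all $a\ne0$ for which full cancellation holds. There are constants $c,c'>0$ such that $c\le b^2\mu^*(b)\le c'$ for all large $|b|$.
\end{corollary}
\begin{proof}
For $0\le\mu_1\le1$ and large $|b|$, the quantity $(1-\gamma)^2$ is of order $b^2$, and $s_2$ is of order $\mu_1$. Apply Theorem~\ref{th:ach}(c) with $k=2$, and Theorem~\ref{th:conv}.
\end{proof}

\subsection{State-Dependent Z-IC}

When $b=0$, user 2 faces a dirty paper channel with a Gaussian state. For such a channel Proposition~\ref{pr:rigid} can be sharpened: the auxiliary variable behaves like a random Gaussian codebook. This parallels known properties of good codes without states \cite{BPS}.

In the setting of Proposition~\ref{pr:rigid}, let $\Omega=S$ and let $T$ be a fixed linear combination of $S_1$ and $S_2$. Write $U$ and $\hat U$ for $A$ and $\hat A$, and put $F=(W,\hat U)$ and $Q_U=\var(U)$. Let $Z$ be a list of linear combinations of inputs, states and noises. Denote by $Z[\hat U]$ the output of the reference channel from $U$ to $Z$, used letter by letter with input $\hat U$. Each such channel is equivalent to a scalar Gaussian channel, and a larger $\var(U|Z)$ means a degraded channel.

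We call $Z$ \emph{Gaussian given $F$} if $(F;Z)\simeq(F;Z[\hat U])$. Suppose that second moments agree with the reference model up to $o(n)$, and that the reference covariance of $Z$ given $U$ is nonsingular. Then the conditional divergence of $Z$ from $Z[\hat U]$ is $h_G(Z|U)-h(Z|F)+o(n)$. By (F1),
\begin{equation}\label{eq:gauss}
h(Z|F)\ge h_G(Z|U)-o(n)\quad\Longrightarrow\quad Z\text{ is Gaussian given }F .
\end{equation}

\begin{proposition}\label{pr:gauss}
In this setting, $S$ is Gaussian given $F$, and $H(F)=\frac n2\log(Q_U/\alpha)+o(n)$. Let $Z$ have nonsingular reference covariance given $U$, and put $w=\var(U|Z)$. Then
\begin{equation}\label{eq:prof}
I(F;Z[\hat U])=\frac n2\log\frac{Q_U}{\max\{w,\alpha\}}+o(n).
\end{equation}
If $w\le P$, then also $H(F|W,Z[\hat U])=o(n)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:gauss}.
\end{proof}

Put $V=X_2+\alpha_2S_2$, and define
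\begin{gather*}
v=\var(V|Y_1)=P_2+\alpha_2^2Q_2-\frac{(aP_2+\alpha_2\rho\sqrt{Q_1Q_2})^2}{1+P_1+a^2P_2+Q_1},\\
a_*^2=\frac{1+P_1}{\alpha_1\alpha_2}=\frac{(1+P_1)^2(1+P_2)}{P_1P_2}.
\end{gather*}
The condition $I(V;Y_2)\le I(V;Y_1)$ behind \cite[Theorem~2]{SDLS} is $v\le\alpha_2$.

\begin{theorem}\label{th:z}
For the state-dependent Z-IC, full cancellation holds if
\begin{equation}\label{eq:z}
v\le\alpha_2\qquad\text{or}\qquad a^2\ge a_*^2 .
\end{equation}
Conversely, if $v>\alpha_2$, then full cancellation requires
\begin{equation}\label{eq:zconv}
a^2\ge(1-\kappa^2)a_*^2,\qquad\text{where }\kappa=\sqrt{\alpha_2/v}\,\big(\sqrt{1-\alpha_2}-\sqrt{v-\alpha_2}\big)^+ .
\end{equation}
Hence \eqref{eq:z} is necessary and sufficient, except possibly when both $\alpha_2<v<1$ and $\alpha_2a_*^2<a^2<a_*^2$. In particular, full cancellation holds for every state covariance if and only if $a^2\ge a_*^2$.
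\end{theorem}
\begin{proof}
If $v\le\alpha_2$, use Proposition~\ref{pr:ach} with $\beta_0=1$ and $D_1=D_2=0$. If $a^2\ge a_*^2$, then $g_1^2\alpha_2\ge P_1$. In this case use the offset \eqref{eq:univ} with $\beta_2=1$, $\sigma_2=\alpha_2$, $t_1=P_1$ and small $t_2>0$.

The last two assertions follow from \eqref{eq:zconv}, because $\kappa^2<1-\alpha_2$, $\kappa=0$ for $v\ge1$, and $v\ge1$ when $\rho=0$ and $Q_2$ is large. It remains to prove \eqref{eq:zconv}.

Take the variables in \eqref{eq:F}. Here $A_2=V$, so we write $F_2=(W_2,\hat V)$. Proposition~\ref{pr:gauss} applies to $F_2$. Define
\[
T=S_1-a\alpha_2S_2,\qquad Y_0=Y_1-aV=X_1+T+N_1,\qquad U=X_1+\alpha_1T .
\]
Then $A_1=U+g_1V$ and $E_1=U-\alpha_1Y_0=A_1-\alpha_1Y_1$.

\emph{Step 1: $H(W_1|Y_0)=o(n)$.} Put $\delta=H(W_1|Y_0)/n$. By (F3), $H(W_1|Y_0+a\hat V)=o(n)$. Since $H(\hat V|Y_2)=o(n)$, we get $H(W_1|Y_0,Y_2)=o(n)$. Proposition~\ref{pr:rigid}(a) for user 2 and (F2) now give
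\[
n\delta=I(W_1;Y_2|Y_0)+o(n)=I(W_1;S_2+G|Y_0)+o(n),
\]
where $G$ is independent Gaussian noise of variance $1+P_2$. If $Q_2=0$, we are done.

Otherwise put $u=\var(S_2|Y_0)$. Proposition~\ref{pr:rigid}(a) for user 1 and (F2) give $h(S_2|Y_0)=h_G(S_2|Y_0)+o(n)$. Hence $\EP(S_2|Y_0,W_1)\ge ue^{-2\delta}-o(1)$. By the maximum entropy bound and the entropy power inequality,
\[
e^{2\delta}\le\frac{u+1+P_2}{ue^{-2\delta}+1+P_2}+o(1).
\]
This forces $\delta\to0$. So Propositions~\ref{pr:rigid} and~\ref{pr:gauss} apply to user 1 on the channel with output $Y_0$. Call the resulting variable $F_0=(W_1,\hat U)$.

\emph{Step 2: an impossible observation.} Let $B$ be a letterwise linear function of $(Y_0,Y_1)$ with values in $\mathbb R^2$, plus independent standard Gaussian noise. We claim that the following cannot all hold:
\begin{equation}\label{eq:three}
\var(V|Y_0,B)\ge\alpha_2,\qquad\var(V|Y_1,B)>\alpha_2,\qquad\alpha_1^2\var(Y_0|B)\le P_1 .
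\end{equation}
Suppose they do. By Proposition~\ref{pr:rigid}(a) for user 1 and Proposition~\ref{pr:gauss} for user 2, both $(Y_0,B)$ and $(Y_1,B)$ are Gaussian given $F_2$. Both are also noisy given $F_2$. So \eqref{eq:prof} and (F2) give, for some constant $c_0>0$,
\begin{equation}\label{eq:amb}
h(Y_0,B)=h_G(Y_0,B)+o(n),\qquad H(F_2|Y_1,B)=c_0n+o(n).
\end{equation}
In the reference model $E_1$ is independent of $(Y_0,B)$, so $\var(U|Y_0,B)=\alpha_1$. Therefore
\[
h(Y_0,B|F_0)\ge h(Y_0,B)-H(F_0)=h_G(Y_0,B|U)-o(n).
\]
By \eqref{eq:gauss}, $(Y_0,B)$ is Gaussian given $F_0$.

Let $\bar Y$ be the reference linear estimate of $Y_0$ from $B$, and put
\[
Z=U-\alpha_1(Y_0-\bar Y)=A_1-\alpha_1Y_1+\alpha_1\bar Y .
\]
The first expression shows that $Z$ is Gaussian given $F_0$. In the reference model $Z=E_1+\alpha_1\bar Y$ is independent of $Y_0-\bar Y$, so $\var(U|Z)=\alpha_1^2\var(Y_0|B)\in(0,P_1]$. The second expression shows that $(F_1,Y_1,B)$ determines $Z$ with mean square error $o(n)$, and this triple contains $W_1$. The last part of Proposition~\ref{pr:gauss} and (F3) give $H(F_0|F_1,Y_1,B)=o(n)$.

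Next, $(\hat A_1-\hat U)/g_1$ approximates $\hat V$ with error $o(n)$. By \eqref{eq:prof}, $F_2$ has conditional entropy $o(n)$ given $\hat V$ plus Gaussian noise of small fixed variance. So (F3) gives $H(F_2|F_0,F_1)=o(n)$. Together with $H(F_1|Y_1)=o(n)$, these bounds yield $H(F_2|Y_1,B)=o(n)$. This contradicts \eqref{eq:amb}.

\emph{Step 3: choice of $B$.} Put $c=a^2\alpha_2$, $p=\alpha_2/v<1$ and $r=\alpha_2/\var(V|Y_0)$. Since $\var(V|Y_0)\ge P_2$, we have $r\le1-\alpha_2$. As $Y_1-Y_0=aV$, the inverse covariance matrix of $(Y_0,Y_1)$ is
\[
\frac1c\begin{pmatrix}p&z\\z&r\end{pmatrix}\qquad\text{for some }|z|\le\sqrt{pr}.
\]
Conditioning on $B$ adds a positive semidefinite matrix of our choice. For $0<\eta<1-p$ we can thus obtain
\[
\frac1c\begin{pmatrix}1-\eta&z_\eta\\z_\eta&1\end{pmatrix},\qquad|z_\eta|=\Big(|z|-\sqrt{(1-\eta-p)(1-r)}\Big)^+ .
\]
Then $\var(V|Y_0,B)=\alpha_2$ and $\var(V|Y_1,B)=\alpha_2/(1-\eta)$. So the third inequality in \eqref{eq:three} fails, which means that $\alpha_1^2c>P_1(1-\eta-z_\eta^2)$. Finally,
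\[
\lim_{\eta\to0}|z_\eta|\le\big(\sqrt{p(1-\alpha_2)}-\sqrt{(1-p)\alpha_2}\big)^+=\kappa ,
\]
and \eqref{eq:zconv} follows.
\end{proof}

For example, let $P_1=P_2=2$. The threshold on $a^2$ is $3$ without states, and it is exactly $27/4$ whenever $v\ge1$. It was observed in \cite{SDLS} that their condition can fail again when $a$ becomes large. Theorem~\ref{th:z} shows that this is a limitation of that scheme, since full cancellation always holds for $a^2\ge a_*^2$.

\section{Conclusion}

Arbitrary states known at both transmitters can be fully canceled in the Gaussian IC once the cross gains exceed the very strong interference threshold by an explicit margin. For equal powers the margin vanishes as the power grows, but it cannot be zero for Gaussian states with nonsingular covariance. For the Z-IC we found the exact threshold for canceling all states. Two problems remain open. For the IC our sufficient and necessary conditions do not coincide, and for the Z-IC with a given covariance the window in Theorem~\ref{th:z} is not settled.

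\appendix

\section{Proof of Proposition~\ref{pr:ach}}\label{ap:ach}

We analyze an auxiliary experiment and then convert it into a code, in the manner of \cite{YAG}.

\paragraph{1. Parameters.}
Multiply $\sigma_1,\sigma_2$ and the covariance of $q$ by $1+\epsilon$. If $\beta_0=0$, also move a much smaller mass to $\beta_0$. This preserves any identity $D_k\equiv0$. The required inequalities in \eqref{eq:cov} become strict, and $\Psi_k\le\alpha_k+O(\epsilon)$. If $a_j=0$, we redefine $\Psi_k=\alpha_k$.

Put $\Xi_k=\min\{\sigma_k,P_k\}^{\beta_k}P_k^{1-\beta_k}$. For small $\epsilon$ we have $\Xi_k>\max\{\alpha_k,\Psi_k\}$. Indeed, if originally $\beta_k<1$, then $\Xi_k>\alpha_k$ held before the change. If originally $\beta_k=1$, then $\sigma_k$ was $\alpha_k$, and now $\alpha_k<\sigma_k<P_k$, $v_k<P_k$ and $\beta_k<1$. Choose
\[
\max\{\alpha_k,\Psi_k\}<\nu_k<\Xi_k,\qquad\nu_k\le\alpha_k+O(\epsilon).
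\]
Choose also $\nu_k'>\alpha_k$ so that the required inequalities in \eqref{eq:cov} stay strict with $\nu_k'$ in place of $\alpha_k$. We show that all rates $R_k<\frac12\log(P_k/\nu_k)$ are achievable. Letting $\epsilon\to0$ then proves the proposition.

\paragraph{2. Codebook generation.}
For each $\sigma>0$ there are lattices in $\mathbb R^m$ of covolume $(2\pi e\sigma)^{m/2}e^{o(m)}$ whose Voronoi cells contain a $\cN(0,\sigma I)$ vector with probability tending to one \cite{Pol}. Voronoi cells are convex and contain the origin, so the same holds for smaller variances.

Split the coordinates into blocks $\cI_0,\cI_1,\cI_2$ in proportions $\beta_0,\beta_1,\beta_2$. Let $L_k$ be such a lattice on $\cI_k$ for the variance $\sigma_k$. On $(\cI_0,\cI_k,\cI_j)$ define
\[
\Gamma_k=n\mathbb Z^{\cI_0}\times L_k\times g_kL_j,\qquad\Gamma_k^0=\{0\}\times\{0\}\times g_kL_j,\qquad\T_k=\mathbb R^n/\Gamma_k .
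\]
Let $M_k=\lceil|\T_k|(2\pi e\nu_k)^{-n/2}\rceil$, and define $M_k'$ in the same way from $\nu_k'$. Both tend to infinity because $\beta_0>0$.

Draw $\omega_k$ uniformly from $\T_k$. The multiples of $\omega_k$ form the additive code, and $i\omega_k$ is uniform on $\T_k$ for every integer $i\ne0$. Draw also a function $\phi_k$ on $\mathbb Z\times(\Gamma_k/\Gamma_k^0)$ whose values are independent uniform messages of user $k$.

\paragraph{3. Auxiliary experiment.}
Draw the following independently of each other and of $(S,\omega,\phi)$.
\begin{itemize}
\item $X_k$ is i.i.d.\ Gaussian with variance $P_k(1-n^{-1/4})$.
\item $J_k$ and $K_k$ are uniform on $\{1,\dots,M_k\}$ and $\{1,\dots,M_k'\}$.
\item $q$ is i.i.d.\ with its Gaussian law, except that on $\cI_k$ the component $q_k$ is replaced by an independent vector uniform on a cell of $L_k$.
\end{itemize}
Form $\tau_k,U_k,D_k$, and put
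\[
d_k=U_k-J_k\omega_k,\qquad d_k'=D_k-K_k\omega_k\qquad\text{in }\T_k .
\]
If $\beta_0=1$ and $D_k\equiv0$, set $K_k=0$ and $d_k'=0$ instead, and leave $d_k'$ out of the uniformity claims below. Representing points of $\T_k$ in a fixed cell, define
\[
\ell_k=\big(J_k+K_k,\ \ U_k+D_k-d_k-d_k'-(J_k+K_k)\omega_k\bmod\Gamma_k^0\big),\qquad W_k=\phi_k(\ell_k).
\]

\paragraph{4. Decoding.}
The receivers know $(\omega,\phi,d,d')$. If $a_j\ne0$, receiver $j$ first looks for $i\le M_k$ such that $d_k+i\omega_k-\lambda_kY_j$ lies, modulo $\Gamma_k$, in the following product set:
\begin{itemize}
\item on $\cI_0$, a ball of squared radius $v_k+o(1)$ per coordinate;
\item on $\cI_j$, such a ball intersected with the Voronoi cell of $g_kL_j$;
\item on $\cI_k$, a whole cell of $L_k$.
\end{itemize}
For $i=J_k$ the tested vector is $U_k-\lambda_kY_j$. It passes with probability tending to one, because $v_k<P_k\le g_k^2\sigma_j$. For $i\ne J_k$ the tested vector is uniform on $\T_k$. So some wrong index passes with probability at most $(\Psi_k/\nu_k)^{n/2}e^{o(n)}\to0$. Receiver $j$ thus learns $U_k$ exactly outside $\cI_k$, and modulo $L_k$ on $\cI_k$. This is the only step that uses the law of $S$.

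By \eqref{eq:key}, receiver $k$ now knows $U_k+D_k-E_k$ modulo $\Gamma_k^0$. For each $i\le M_k+M_k'$ it subtracts this from $d_k+d_k'+i\omega_k$ and reduces the result to the Voronoi cell of $\Gamma_k$. It accepts $i$ if the squared norm is at most $n(\alpha_k+o(1))$. With probability tending to one, the index $J_k+K_k$ yields $E_k$ and is accepted, because $\alpha_k\le\sigma_k$ and $\alpha_k\le g_k^2\sigma_j$. Every other index yields a uniform point, and the union bound tends to zero because $\nu_k,\nu_k'>\alpha_k$. So the receiver finds $J_k+K_k$ and $E_k$, and hence $\ell_k$ and $W_k$.

\paragraph{5. Uniformity.}
Consider a random element with $r$ components, each of dimension $m$. Say that it has \emph{spread} $\nu$ if, after an event of vanishing probability is removed, its density is at most $((2\pi e)^r\nu)^{-m/2}e^{o(m)}$. Spread is invariant under translation.

A $\cN(0,tI)$ vector modulo $L_k$ has spread $\min\{t,\sigma_k\}$. For $t\le\sigma_k$, restrict the vector to its typical shell inside the Voronoi cell. For $t>\sigma_k$, note that convolution preserves a bound on the density. Reduction modulo $n\mathbb Z^{\cI_0}$ does not affect the spread of a Gaussian vector.

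Condition on $S$. On $\cI_k$, the vectors $D_k\bmod L_k$ and $D_j\bmod g_jL_k$ are each uniform, and the first is independent of $q_j$. The map $(D_k,D_j)\mapsto(D_k,D_j-g_jD_k)$ preserves measure on the product of these tori, and $D_j-g_jD_k$ is a translate of $-(1-\gamma)q_j$. Multiplying over the three blocks, we find:
\begin{itemize}
\item given $S$, the element $D_k\bmod\Gamma_k$ has spread $\Theta_k$, and the pair of them has spread $\Theta$;
\item given $(S,q)$, the vector $U_k$ has spread $\Xi_k$ modulo $\Gamma_k$, and spread $P_k$ modulo $\Gamma_k^0$.
\end{itemize}

We claim that $d'$ is asymptotically uniform and independent of $(S,\omega)$ in total variation. Let $f$ be the density of $(D_1,D_2)$ on $\T_1\times\T_2$ given $S$, with the exceptional events removed. Let $f_\cJ$ denote its marginals. Given $(S,\omega)$, the corresponding density of $d'$ relative to the uniform law is
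\[
\chi=\prod_k\frac{|\T_k|}{M_k'}\sum_{i_1,i_2}f(d_1'+i_1\omega_1,\ d_2'+i_2\omega_2).
\]
For independent uniform $d'$ and $\omega$, we have $\E\chi\to1$, and the points $d_k'+i\omega_k$ are pairwise independent. Group the terms of $\E\chi^2$ by the set $\cJ$ of users whose two indices agree. This gives
\[
\E(\chi-\E\chi)^2\le\sum_{\cJ\ne\emptyset}\ \sup f_\cJ\prod_{k\in\cJ}\frac{|\T_k|}{M_k'}\longrightarrow0
\]
by the choice of $\nu_k'$, which proves the claim. Since $\Xi_k>\nu_k$, the same calculation shows that $d_k$ is asymptotically uniform and independent of $\mathsf C=(S,\omega,\phi,q,K)$.

Next we use the standard leftover hashing estimate. Given $(S,\omega,q,K)$, the map $(J_k,U_k\bmod\Gamma_k^0)\mapsto(d_k,\ell_k)$ is injective and piecewise a translation. So, apart from an event of vanishing probability, $(d_k,\ell_k)$ has a density $f_k\le M_k^{-1}(2\pi eP_k)^{-n/2}e^{o(n)}$. By the Cauchy--Schwarz inequality,
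\[
\E_{\phi_k}\sum_w\int_{\T_k}\Big|\sum_\ell f_k(x,\ell)\big(\mathbf 1\{\phi_k(\ell)=w\}-e^{-nR_k}\big)\Big|\,dx\le\big(e^{nR_k}|\T_k|\sup f_k\big)^{1/2}\longrightarrow0 .
\]
Hence $(d_k,W_k)$ is asymptotically uniform and independent of $\mathsf C$.

\paragraph{6. Encoding.}
The law of the auxiliary experiment factors as
\[
P(S,\omega,\phi)\,P(d'|S,\omega)\,P(q,K|S,\omega,d')\prod_kP(d_k,W_k|\mathsf C)\,P(X_k,J_k|\mathsf C,d_k,W_k).
\]
Replace $P(d'|S,\omega)$ and each $P(d_k,W_k|\mathsf C)$ by uniform laws. By Step 5 this changes the law by $o(1)$ in total variation.

The new law describes a code. The messages are uniform, and $(\omega,\phi,d,d')$ is shared randomness independent of the states and messages. Both transmitters draw the same $(q,K)$ from $P(q,K|S,\omega,d')$, using a further shared random variable. Transmitter $k$ then draws $X_k$ from $P(X_k|\mathsf C,d_k,W_k)$. It sends zero if $\|X_k\|^2>nP_k$, an event of vanishing probability. By Step 4 the error probability tends to zero. Fixing all the randomness at a good value gives a deterministic code. \qed

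\section{Proof of Proposition~\ref{pr:rigid}}\label{ap:rigid}

(a) We have
\[
\tfrac n2\log(1+P)-o(n)\le I(W;Y)\le I(W;Y|\Omega)=h(X+N|\Omega)-h(N).
\]
With the power constraint, this shows that the conditional divergence of $X+N$ from $\cN(0,(1+P)I)$ given $\Omega$ is $o(n)$. Apply (F1).

(b) We give the receiver a little side information, a device used in \cite{Mon}. Fix a small $\epsilon>0$. For $0\le t\le\epsilon^2$ and $0\le s\le\epsilon$, put
\[
Y_t=Y+\sqrt t\,G,\qquad T_s=\sqrt s\,T+G',\qquad\Pi Z=\E[Z|Y_t,T_s,W]-\E[Z|Y_t,T_s],
\]
where $G$ and $G'$ are independent standard Gaussian vectors. Let $\mmse$ denote total minimum mean square error. The relation $\frac{d}{ds}I(Z;\sqrt sZ+G')=\frac12\mmse(Z|\sqrt sZ+G')$ of \cite{GSV}, applied conditionally, gives
\[
-\frac{\partial}{\partial t}I(W;Y_t|T_s)=\frac{\E\|\Pi(X+T)\|^2}{2(1+t)^2},\qquad
\frac{\partial}{\partial s}I(W;T_s|Y_t)=\frac{\E\|\Pi T\|^2}{2}.
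\]
Write $\langle\cdot\rangle$ for the average over $(s,t)$.

Since $W$ is independent of $(\Omega,T_s)$, we have
\[
I(W;Y|T_s)\ge\tfrac n2\log(1+P)-o(n),\qquad I(W;Y_t|T_s)\le\tfrac n2\log\Big(1+\frac P{1+t}\Big),
\]
uniformly in $s$. Integrating the first identity over $t$ gives
\[
\langle\E\|\Pi(X+T)\|^2\rangle\ge n(\alpha-O(\epsilon^2))-o(n).
\]
By \eqref{eq:noise}, $I(W;T_\epsilon|Y_t)\le H(W|Y_t)\le n\epsilon^2/2+o(n)$. Integrating the second identity over $s$ gives $\langle\E\|\Pi T\|^2\rangle\le n\epsilon+o(n)$. As $A=(X+T)-(1-\alpha)T$, the triangle inequality yields
\[
\langle\E\|\Pi A\|^2\rangle\ge n(\alpha-O(\sqrt\epsilon))-o(n).
\]
On the other hand,
\[
\mmse(A|Y_t,T_s,W)+\E\|\Pi A\|^2=\mmse(A|Y_t,T_s)\le\E\|A-\alpha Y_t\|^2\le n(\alpha+\epsilon^2).
\]
Every $(Y_t,T_s)$ is a degraded version of $(Y,T_\epsilon)$. Hence $\mmse(A|Y,T_\epsilon,W)\le O(\sqrt\epsilon)n+o(n)$.

Let $A'$ be $A$ plus independent Gaussian noise of variance $\delta$. Then
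\[
I(A;A'|Y)\le H(W|Y)+I(T;T_\epsilon)+\frac{\mmse(A|Y,T_\epsilon,W)}{2\delta}\le O\Big(\epsilon+\frac{\sqrt\epsilon}\delta\Big)n+o(n).
\]
Since $\epsilon$ is arbitrary, $I(A;A'|Y)=o(n)$ for each fixed $\delta$. This remains true for some sequence $\delta=\delta_n\ge1/n$ that tends to zero slowly enough.

The strong functional representation lemma \cite[Theorem~1]{LE} states that $A'$ can be written as a function of $(A,\zeta)$, with $\zeta$ independent of $A$ and
\[
H(A'|\zeta)\le I(A;A')+\log(I(A;A')+1)+O(1).
\]
Take $\zeta$ independent of all the other variables. Since $I(A';Y|\zeta)\ge I(A';Y)$,
\[
H(A'|Y,\zeta)\le I(A;A')-I(A';Y)+O(\log n)=I(A;A'|Y)+O(\log n)=o(n).
\]
Fix a value of $\zeta$ for which the sum of this conditional entropy and $\E\|A'-A\|^2$ is $o(n)$. This defines $\hat A$. Finally, $H(\hat A)\le I(X+T;Y)+H(\hat A|Y)=O(n)$. \qed

\section{Proof of Proposition~\ref{pr:gauss}}\label{ap:gauss}

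If the state covariance is singular, discard the redundant components of $S$. Put $Q_T=\var(T)$, $C=\frac12\log(1+P)$ and $y=e^{2I(F;T)/n}$.

We have $H(F|S)=H(W)=nC+o(n)$ and $H(F|T)\le I(F;Y|T)+o(n)\le nC+o(n)$. Hence
\[
I(F;S)=I(F;T)+o(n),\qquad I(F;Y)=H(F)+o(n)=I(F;T)+nC+o(n).
\]
Now $Y=U+(1-\alpha)T+N$. Replace $U$ by $\hat U$ using (F2). The entropy power inequality then gives $\EP(Y|F)\ge1+(1-\alpha)^2Q_T/y-o(1)$. Also $\EP(Y)\le1+P+Q_T+o(1)$. Therefore
\[
(1+P)\big(y+(1-\alpha)^2Q_T\big)\le1+P+Q_T+o(1),
\]
that is, $y\le1+\alpha^2Q_T/P+o(1)=Q_U/P+o(1)$.

So $h(S|F)\ge h_G(S|U)-o(n)$, and the reverse inequality follows from the second moments. By \eqref{eq:gauss}, $S$ is Gaussian given $F$. Moreover
\[
H(F)=\tfrac n2\log(Q_U/P)+nC+o(n)=\tfrac n2\log(Q_U/\alpha)+o(n).
\]

It follows that $Y$ is Gaussian given $F$. By (F2), $I(F;Y[\hat U])=I(F;Y)+o(n)=H(F)+o(n)$. Since $\var(U|Y)=\alpha$, this proves \eqref{eq:prof} for $w\le\alpha$. It also shows that $h(Y[\hat U])=h_G(Y)+o(n)$, so the law of $Y[\hat U]$ has divergence $o(n)$ from the reference law of $Y$. By data processing, the same holds for every degraded output. This proves \eqref{eq:prof} for $w>\alpha$.

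Finally, $H(F|W)=\frac n2\log(Q_U/P)+o(n)$, which is $o(n)$ if $Q_T=0$. Let $Q_T>0$. Then $T$ is Gaussian given $F$, and it is an i.i.d.\ Gaussian vector independent of $W$. So (F2) gives $h(T[\hat U]\,|\,W)=h(T)+o(n)$, and hence
\[
I(F;T[\hat U]\,|\,W)=h(T)-h_G(T|U)+o(n)=H(F|W)+o(n).
\]
Since $\var(U|T)=P$, the last assertion follows for every $w\le P$. \qed

\end{document}
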